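# Follower Agnostic Pricing with Non-Unique Equilibria: An Optimal Dimension-Free Rate for Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Stackelberg games in which the leader prices $d$ resources, knows its own Lipschitz cost, and observes the loads produced by learning followers. The followers' game is unknown. We assume that it is monotone, or becomes so after a known shift. Its equilibria need not be unique or depend continuously on the prices.

Feeding the observed loads back into the prices gives global Lipschitz coordinates on the set of equilibrium price–load pairs. The leader evaluates these coordinates by *probes*, each of which holds one feedback rule until the followers settle. In these coordinates it finds a $(\delta,\epsilon)$-Goldstein stationary point with $O(d\delta^{-1}\epsilon^{-3})$ probes.

Our main result concerns potential games, such as routing games. If the leader's cost is linear, or is smooth and $\delta=O(\epsilon)$, then $O(\delta^{-1}\epsilon^{-3/2})$ probes suffice, with no dependence on $d$. We prove a matching lower bound for randomized leaders in high dimension when $\delta=\Omega(\epsilon)$. In particular, the dimension-free probe complexity of $(\epsilon,\epsilon)$-stationarity is $\Theta(\epsilon^{-5/2})$. Without a potential, a factor $d$ is necessary in the range of this lower bound.

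## 1 INTRODUCTION

Road tolls, energy tariffs and subsidies all lead to Stackelberg games in which a *leader* sets prices and *followers* respond. Such a game has the form

$$\min_{x\in\mathbb R^d,\ y\in Y} f(x,By)\quad\text{s.t.}\quad y\in S(x):=\mathrm{SOL}\big(Y,\,G(\cdot)+B^\top x\big).\tag{SG}$$

Here $x$ is the price vector, $y$ is the followers' joint strategy, $By$ is the vector of resource loads, and $G$ is the followers' marginal cost. The set $S(x)$ consists of their equilibria.

Maheshwari, Cheng, Sastry, Ratliff and Mazumdar [MCS+23] showed that a leader who knows neither $G$ nor $Y$ can reach a stationary point by watching the followers adapt to perturbed strategies. They assume that $S$ is single-valued and Lipschitz and that the hyper-objective $x\mapsto f(x,BS(x))$ is smooth. They leave the relaxation of these assumptions open.

Each of the assumptions can fail in routing games, their main application. Their bound also grows with the number of prices, as do later zeroth-order bounds. This raises the following question:

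> *How many experiments does a follower agnostic leader need when the equilibrium map has no regularity, and must that number grow with the number of prices?*

We answer it in three steps.

First, the leader charges $x=z+\beta w$, where $w$ is the current load and $\beta$ is a fixed gain. It optimizes the intercept $z$. Each $z$ determines one equilibrium load, and every feasible price–load pair of (SG) arises from exactly one $z$. This removes all three assumptions for monotone games with prices (Theorem 1).

Second, in a potential game the effect of price $i$ on load $j$ equals the effect of price $j$ on load $i$. We use this symmetry across the kinks of the response. Two probes give a vector that is close both to a Goldstein subgradient of the true objective and to the gradient of one fixed smooth function. A momentum method then needs $O(\delta^{-1}\epsilon^{-3/2})$ probes (Theorem 2). For comparison, general-purpose Lipschitz optimization has the rate $O(\delta^{-1}\epsilon^{-3})$ even with exact gradients [ZLJ+20].

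Third, this rate is optimal in high dimension (Theorem 3), and the potential is essential (Theorem 4). Both lower bounds hold in the parameter range (5) below.

The table suppresses Lipschitz constants and the initial gap, and takes $\delta=\Theta(\epsilon)$. The first three rows allow more general leader variables than prices.

| Result | Requirement on the lower level | Probes |
|---|---|---|
| [MCS+23] | unique Lipschitz response, smooth hyper-objective | $\tilde O(d^2\epsilon^{-4})$ |
| [FP26] | unique Lipschitz response | $O(d^{3/2}\delta^{-1}\epsilon^{-4})$ |
| [KS24], applied to (SG) | unique Lipschitz response | $O(d\delta^{-1}\epsilon^{-3})$ |
| Theorems 1 and 4 | monotone game | $O(d\delta^{-1}\epsilon^{-3})$ and $\Omega(d\delta^{-1}\epsilon^{-1})$ |
| Theorems 2 and 3 | monotone potential game (smooth $f$) | $\Theta(\delta^{-1}\epsilon^{-3/2})$ |

### 1.1 Related works

**Learning in Stackelberg games.** The works [FP26, MEKT26] treat nonsmooth equilibrium responses by random perturbations, at a cost that grows with $d$. In [CSG26], a vanishing Tikhonov incentive selects one of several equilibria. We instead optimize over all equilibria, as (SG) prescribes. The method of [VZZ26] moves prices along the gradient of the social cost. We use that direction as a probe.

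Load-dependent prices are classical [San02]. Our coordinates are Minty's parametrization of a monotone graph [Min62], implemented by feedback.

**Bilevel optimization.** For smooth problems, computing a hypergradient by perturbing the lower level toward the upper objective is due to [Dom10, SB17]. Our smooth surrogate is the value-function penalty used in [KKWN23]. For a known, strongly convex lower level with linear inequality constraints, [KPW+24] obtains $\tilde O(d\delta^{-1}\epsilon^{-3})$ gradient calls, or $\tilde O(\delta^{-1}\epsilon^{-4})$ with access to dual solutions. Our analysis needs no description of the constraints and no constraint qualification.

**Nonsmooth optimization.** Our update combines exponentially distributed step lengths [ZC24] with restarted momentum [LL23]. It is related to [CMO23] and to continuized acceleration [EBB+21]. The hard instance in Theorem 3 starts from the chain of [CDHS21] and uses the dead zones of [WS16]. The additional work is to make the chain hard for Goldstein stationarity and to realize it as a load in a potential game. Theorem 4 is a reduction to [XY26].

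## 2 PROBLEM FORMULATION

In (SG), $Y\subset\mathbb R^{d'}$ is nonempty, closed and convex, $G:Y\to\mathbb R^{d'}$ is continuous, and $B\in\mathbb R^{d\times d'}$. We write

$$\mathrm{SOL}(Y,G)=\{y\in Y:\langle G(y),y'-y\rangle\ge0\ \ \forall y'\in Y\}.$$

Norms are Euclidean. A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. The letters $c,C$ denote positive absolute constants.

**Assumption 1.**

1. Either $Y$ is compact or $B$ is injective.
2. The leader knows $\beta\ge0$ such that $\langle G(y)-G(y'),y-y'\rangle\ge(1-\beta)\|B(y-y')\|^2$ for all $y,y'\in Y$.
3. The function $h(z,w):=f(z+\beta w,w)$ is known to the leader and is $L$-Lipschitz.

Every monotone game satisfies item 2 with $\beta=1$. If $B=I$, every Lipschitz game satisfies it with $\beta=1+\mathrm{Lip}(G)$. A game that is strongly monotone in the loads satisfies it with $\beta=0$ after a change of the unit of price.

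Put $G_z(y):=G(y)+B^\top(z+\beta By)$.

**Lemma 1.** *Under Assumption 1, $\mathrm{SOL}(Y,G_z)$ is nonempty and all its elements have the same load $W(z)$. The map $W$ is $1$-Lipschitz. Moreover, $z\mapsto(z+\beta W(z),W(z))$ is a bi-Lipschitz bijection from $\mathbb R^d$ onto $\{(x,By):y\in S(x)\}$.*

Therefore (SG), viewed as a problem in prices and loads, has the same local and global minimizers as the $2L$-Lipschitz function

$$F(z):=h(z,W(z)).$$

For $\beta=0$ this is the usual hyper-objective.

Let $\partial_\delta F(z)$ be the convex hull of the Clarke subdifferentials of $F$ over the closed $\delta$-ball about $z$. Following [Gol77], we call $z$ **$(\delta,\epsilon)$-stationary** if this set contains a vector of norm at most $\epsilon$. Throughout, $\Delta$ is a known bound on $F(0)-\inf F$, and

$$0<\epsilon\le L,\qquad 0<\delta\le\Delta/L.$$

The dimension-free result needs one further assumption.

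**Assumption 2.** $G=\nabla\Phi$ for a continuously differentiable $\Phi$, and $h$ is $\ell$-smooth.

## 3 MOTIVATING EXAMPLE: TOLLS IN ROUTING GAMES

Let $Y$ be the set of route flows that meet an unknown demand. Let $B$ be the edge–route incidence matrix, and let each edge have a continuous nondecreasing latency $\tau_e$. Then $G$ is the gradient of the convex potential

$$\Phi(y)=\sum_e\int_0^{(By)_e}\tau_e(a)\,da.$$

All our assumptions on the followers therefore hold with $\beta=1$.

The planner of [MCS+23] minimizes total travel time plus a quadratic penalty on tolls. For twice continuously differentiable latencies, this cost becomes Lipschitz and smooth after a smooth truncation outside the feasible loads and a large ball of tolls. The network then affects the probe count in Theorem 2 only through $L,\ell,\Delta$.

To see why feedback matters, let one unit of traffic choose between a tolled road with travel time $0$ and a free road with travel time $1$. The tolled road has load $1$ if $x<1$ and load $0$ if $x>1$. At $x=1$, every load in $[0,1]$ is an equilibrium. No fixed toll singles out an even split. Under the rule $x=z+w$, however, the load is $W(z)=\min\{1,(1-z)_+\}$, so every split can be selected.

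## 4 ALGORITHM AND ANALYSIS

We first describe the algorithm, then give its guarantees, and finally prove the lower bounds. All lemmas are proved in the Appendix.

### 4.1 Algorithmic structure

**Probing the followers.** In round $k$, the followers are at $y_k$. The leader observes $w_k=By_k$ and posts $x_k$. The followers then adapt to the cost vector $G(y_k)+B^\top x_k$.

A *probe at $z$* uses the rule $x_k=z+\beta w_k$ for $K$ rounds and returns the average or the final load. It is *$\alpha$-accurate* if the returned vector is within $\alpha$ of $W(z)$. The error may depend arbitrarily on the past, and the followers are never reset.

**Lemma 2.** *Let Assumption 1 hold, let $Y$ have diameter $D_Y<\infty$, and let $\bar w$ be the average load during a probe.*

*(a) If the followers' regret $\max_{y\in Y}\sum_{k\le K}\langle G(y_k)+B^\top x_k,y_k-y\rangle$ is at most $\mathcal R$, then $\|\bar w-W(z)\|^2\le\mathcal R/K$.*

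*(b) Under projected gradient play with step $\gamma$,*

$$\|\bar w-W(z)\|^2\le \frac{D_Y^2}{2\gamma K}+\frac\gamma2\,\big(\mathrm{diam}\,G_0(Y)\big)^2.$$

*(c) If in addition $G=\nabla\Phi$ and $G_0$ is $(1/\gamma)$-Lipschitz, then $\|w_{K+1}-W(z)\|^2\le D_Y^2/(\gamma K)$.*

**Gradient estimators.** Each estimator uses two probes.

For a general game, draw $u$ uniformly from the unit sphere. Probe at $p_\pm=p\pm\delta u/2$ to obtain $w_\pm$, and set

$$g=\frac d\delta\big(h(p_+,w_+)-h(p_-,w_-)\big)u.\tag{1}$$

For a potential game, let

$$r=\frac{\min\{\delta,\epsilon/\ell\}}{2000},\qquad t=\frac rL,$$

with $\epsilon/0=\infty$. Probe at $p$ to obtain $w$. Then probe at $p+t\nabla_wh(p,w)$ to obtain $w'$, and set

$$g=\nabla_zh(p,w)+\frac{w'-w}{t}.\tag{2}$$

**Leader's strategy update.** The leader accumulates momentum and restarts when the momentum becomes large.

> **Algorithm 1: Follower Agnostic Pricing**
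>
> **Input:** integers $T,M$ and an estimator. Set $H=8\epsilon M^2/\delta$, $D=\delta/(32M)$ and $z=0$.
>
> For each epoch $j=1,\dots,T$, set $z^{(j)}=z$ and $m=0$, and repeat the following at most $M$ times:
>
> 1. Draw $\omega$ from the exponential distribution with mean $1$, and set $p=z+\omega m$.
> 2. Compute the estimator $g$ at $p$.
> 3. Set $z\leftarrow p-g/H$ and $m\leftarrow m-g/H$.
> 4. If $\|m\|>D$, end the epoch and call it *interrupted*.
>
> **Output:** $z^{(j)}$ for a uniformly random $j\in\{1,\dots,T\}$.

### 4.2 Convergence to stationary points

**Theorem 1.** *Let Assumption 1 hold, and let the probes be $\epsilon\delta/(800dL)$-accurate. With estimator (1) and suitable $T,M$, Algorithm 1 returns a $(\delta,\epsilon)$-stationary point with probability at least $4/5$. The number of probes is*

$$O\!\left(\frac{dL^2\Delta}{\delta\epsilon^3}\right).$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let the probes be $\epsilon t/2000$-accurate. With estimator (2) and suitable $T,M$, Algorithm 1 returns a $(\delta,\epsilon)$-stationary point with probability at least $4/5$. The number of probes is*

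$$O\!\left(\frac{\sqrt L\,\Delta}{\delta\,\epsilon^{3/2}}\sqrt{1+\frac{\ell\delta}{\epsilon}}\right).$$

Theorem 1 attains the rate of [KS24] with inexact probes and without regularity of $S$. In Theorem 2, neither the number of probes nor their required accuracy depends on $d$ or $d'$. Lemma 2(c) then gives a bound on follower rounds.

**Corollary 1.** *Let Assumptions 1 and 2 hold with $\ell\delta\le\epsilon$, and let the followers be as in Lemma 2(c). If the leader knows a bound $\Lambda\ge D_Y^2/\gamma$, it obtains the guarantee of Theorem 2 within*

$$O\!\left(\frac{\sqrt L\,\Delta}{\delta\epsilon^{3/2}}\Big(1+\frac{\Lambda L^2}{\delta^2\epsilon^2}\Big)\right)$$

*rounds.*

If the loads instead converge geometrically during each probe, at a known uniform rate, the second factor becomes logarithmic.

Both theorems follow by running the analysis on a smooth surrogate. We say that an estimator has an **$(H_0,\sigma)$-surrogate** $\Psi$ if the following hold.

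- **(S1)** $\Psi$ is Lipschitz and $H_0$-smooth, and $\Psi(0)-\inf\Psi\le3\Delta$.
- **(S2)** $\mathrm{dist}\big(\nabla\Psi(p),\partial_{\delta/2}F(p)\big)\le\epsilon/2$ for every $p$.
- **(S3)** Conditionally on the past and on $p$, the error $\xi=g-\nabla\Psi(p)$ satisfies $\|\mathbb E\xi\|\le\epsilon/400$ and $\mathbb E\|\xi\|^2\le\sigma^2$.

**Proof of Theorems 1 and 2.** By Lemma 3 below, an estimator with an $(H_0,\sigma)$-surrogate gives the required guarantee after at most

$$2TM=O\!\left(\frac{\Delta}{\delta\epsilon}\Big(1+\sqrt{\frac{H_0\delta}{\epsilon}}+\frac{\sigma^2}{\epsilon^2}\Big)\right)\tag{3}$$

probes. For estimator (1), Lemma 4 gives $H_0=4dL/\delta$ and $\sigma^2=17dL^2$, so the last term dominates. For estimator (2), Lemma 5 gives $H_0=6L/r$ and $\sigma=\epsilon/400$. In that case

$$\frac{H_0\delta}{\epsilon}=O\!\left(\frac L\epsilon\Big(1+\frac{\ell\delta}\epsilon\Big)\right),\tag{4}$$

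and substituting (4) into (3) proves Theorem 2. ∎

We now state the lemmas used in this proof.

**Lemma 3.** *Suppose the estimator has an $(H_0,\sigma)$-surrogate. Take*

$$T=\Big\lceil\frac{19200\,\Delta}{\delta\epsilon}\Big\rceil,\qquad M=\Big\lceil\max\Big\{\sqrt{\frac{H_0\delta}{4\epsilon}},\ \frac{1600\,\sigma^2}{\epsilon^2}\Big\}\Big\rceil.$$

*Then the output of Algorithm 1 is $(\delta,\epsilon)$-stationary with probability at least $4/5$.*

**Lemma 4.** *Under the hypotheses of Theorem 1, estimator (1) has a $(4dL/\delta,\ \sqrt{17d}\,L)$-surrogate.*

**Lemma 5.** *Under the hypotheses of Theorem 2, estimator (2) has a $(6/t,\ \epsilon/400)$-surrogate.*

The point of Lemma 5 is that $t$ need not be small enough for (2) to approximate a derivative. Even when the two probes lie on opposite sides of many kinks, their difference quotient averages Jacobians along a segment. Goldstein stationarity requires only such an average.

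### 4.3 Lower bounds

We now allow any randomized leader with exact probes $z\mapsto W(z)$. It knows $h$, may probe anywhere, and may output a point it has not probed. We work in the range

$$\epsilon\le cL,\qquad L\delta\le\Delta\le\frac{L^2\delta}{\epsilon},\qquad d\ge C\,(L/\epsilon)^7.\tag{5}$$

The restriction $\Delta\le L^2\delta/\epsilon$ also occurs in the lower bounds of [CMO23, XY26].

**Theorem 3.** *Fix $\beta\ge0$ and assume (5). Suppose a leader finds a $(\delta,\epsilon)$-stationary point with probability at least $2/3$ in every game satisfying Assumptions 1 and 2 with $h$ linear. Then in the worst case it uses at least*

$$c\,\frac{\sqrt L\,\Delta}{\delta\,\epsilon^{3/2}}$$

*probes.*

Theorem 2 is therefore optimal up to an absolute constant whenever (5) holds and $\ell\delta=O(\epsilon)$.

**Proof.** Let $c_0,C_0$ be the constants of Lemma 6 below. Set

$$k=\Big\lfloor\sqrt{\frac{c_0L}{8C_0\epsilon}}\Big\rfloor,\qquad n=k\Big\lfloor\frac{c_1\Delta}{\delta\epsilon}\Big\rfloor,\qquad b=\frac\delta{c_0}.$$

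Choose the constant $c_1\le c_0^2/2$ small enough, and then choose $c$ in (5) small enough. This gives $k\ge3$ and $k^2\le n\le k^5$. Draw a uniformly random orthonormal frame $U_1,\dots,U_n$, and take $\psi$ and $F_0$ from Lemma 6.

*The game.* Define

$$V(z)=\tfrac14\|z\|^2+\frac{b^2}{4C_0k^2}\psi(z/b).$$

This function is $\frac14$-strongly convex and $\frac34$-smooth. Its conjugate $V^*$ is therefore smooth and $\frac43$-strongly convex. Take $Y=\mathbb R^d$, $B=I$, and

$$\Phi(y)=V^*(-y)-\tfrac\beta2\|y\|^2,\qquad h(z,w)=-\tfrac L2\big(w_1+\tfrac12z_1\big).$$

Both assumptions hold, $W=-\nabla V$, and

$$F(z)=\frac{Lb}{8C_0k^2}F_0(z/b),\qquad \frac{\epsilon}{c_0}\le\frac{L}{8C_0k^2}\le\frac{2\epsilon}{c_0}.$$

By Lemma 6(i), $F(0)-\inf F\le2\epsilon\delta n/(c_0^2k)\le\Delta$. If $z$ is $(\delta,\epsilon)$-stationary for $F$, then $z/b$ is $(c_0,c_0)$-stationary for $F_0$. Each probe is equivalent to one evaluation of $\nabla\psi$.

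*The leader's information.* Consider a leader that uses at most $n-k$ evaluations, and regard its output as one more query. In a simulated run, answer query $j$ with $\nabla\psi^{(j)}$ from Lemma 6(iii). Query $j$ in that run depends only on the leader's random seed and $U_1,\dots,U_{j-1}$.

Given the earlier vectors, $U_i$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. Suppose query $j$ has norm below $16k^2$ and $i\ge j$. Concentration on the sphere gives

$$\Pr\big(|\zeta_i|\ge\eta/2\big)\le2\exp\big(-c(d-n)k^{-13}\big).$$

Since $d\ge Ck^{14}$, with probability at least $9/10$ none of these at most $n^2$ events occurs. On that event the real and simulated runs coincide, by induction and Lemma 6(iii). The output is then not stationary, by Lemma 6(ii).

Averaging over the frame gives a fixed game on which the leader succeeds with probability at most $1/10$. ∎

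**Lemma 6.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $k\ge3$ and $k^2\le n\le k^5$ be integers, and let $U_1,\dots,U_n\in\mathbb R^{d-1}$ be orthonormal. Write*

$$z=(s,u)\in\mathbb R\times\mathbb R^{d-1},\qquad \zeta_i=\sqrt k\,\langle U_i,u\rangle,\qquad \eta=c_0k^{-4}.$$

*There is a $C_0k^2$-smooth function $\psi$ such that, with $F_0=\partial\psi/\partial s$:*

*(i) $F_0(0)-\inf F_0\le n/k$.*

*(ii) If $z$ is $(c_0,c_0)$-stationary for $F_0$, then $\|z\|<16k^2$ and $\zeta_i\ge1/4$ for some $i>n-k$.*

*(iii) For each $j\le n$ there is a function $\psi^{(j)}$, determined by $U_1,\dots,U_j$, such that $\nabla\psi(z)=\nabla\psi^{(j)}(z)$ whenever either $\|z\|\ge16k^2$, or $|\zeta_i|<\eta/2$ for all $i\ge j$.*

Without a potential, the problem contains all of zeroth-order Lipschitz optimization.

**Theorem 4.** *Fix $\beta\ge0$ and assume (5). A leader that finds a $(\delta,\epsilon)$-stationary point with probability at least $2/3$ in every game satisfying Assumption 1 uses $\Omega(d\Delta/(\delta\epsilon))$ probes in the worst case. This holds even when $h$ is linear.*

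**Proof.** Let $F_1:\mathbb R^d\to\mathbb R$ be any $L_0$-Lipschitz function with initial gap at most $\Delta$, where $L_0=L/5$. Set

$$W(z)=-\frac z2+\frac{F_1(z)}{4L_0}e_1,\qquad h(z,w)=4L_0\big(w_1+\tfrac12z_1\big).$$

The map $z\mapsto W(z)+z/2$ is $\frac14$-Lipschitz. Hence $W$ is a bi-Lipschitz bijection and

$$\|W(z)-W(z')\|^2\le-\langle W(z)-W(z'),z-z'\rangle.$$

The game with $Y=\mathbb R^d$, $B=I$ and $G(y)=-W^{-1}(y)-\beta y$ therefore satisfies Assumption 1 and has response $W$. Its objective is $F=F_1$, and a probe reveals exactly one value of $F_1$.

We apply the exact-value Goldstein lower bound of [XY26]. Put $J=\min\{\Delta\epsilon/\delta,L_0^2\}/\epsilon^2$. That result states that if $J\ge C$ and $d\ge CJ\log(2+J)$, then randomized algorithms need $\Omega(dJ)$ exact values to find a $(\delta,\epsilon)$-stationary point of such functions with probability $2/3$. Under (5) its hypotheses hold, and $J\ge\Delta/(25\delta\epsilon)$. ∎

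## 5 CONCLUSIONS

When the leader sets prices in a monotone game, follower agnostic learning needs neither uniqueness nor continuity of the equilibrium. In potential games with a smooth leader cost, the probe count does not depend on dimension. It is optimal in the range (5) when $\ell\delta=O(\epsilon)$.

Our guarantees concern stationarity and do not certify local optimality. The lower bounds count probes, so the optimal number of follower rounds remains open. We also leave open leader variables other than prices, and the optimal power of $\epsilon$ for games without a potential.

## A Technical Results

The following is a variant of the chain estimate in [CDHS21]. Let $\varphi(a)=a$ for $a\le\frac12$, and let $\varphi(a)=|1-a|$ for $a\ge\frac12$.

**Lemma 7.** *Let $\kappa\ge1$, and let $a_0,\dots,a_{n+1}$ be real numbers with $a_0=0$ and $a_{n+1}=a_n$. Put*

$$\rho_i=\kappa(a_{i+1}-2a_i+a_{i-1})-\varphi(a_i),\qquad1\le i\le n.$$

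*If $\|\rho\|^2\le\sqrt\kappa/2500$, then $a_i\le\frac12$ for every $i$.*

**Proof.** Set $P_i=\sqrt\kappa(a_i-a_{i-1})$ and $\mu=\|\rho\|^2/\sqrt\kappa$. Then

$$P_{i+1}-P_i=\frac{\varphi(a_i)+\rho_i}{\sqrt\kappa},\qquad P_{n+1}=0.\tag{6}$$

Suppose $j\le n$ is the first index with $a_j>\frac12$, and put $E=\sum_{i\le j}P_i^2+\frac12\sum_{i<j}a_i^2$. Multiply (6) by $\sqrt\kappa\,a_i$ and sum by parts over $i<j$. This gives

$$\sqrt\kappa\,a_jP_j=\sum_{i\le j}P_i^2+\sum_{i<j}(a_i^2+\rho_ia_i)\ge E-\tfrac12\|\rho\|^2.$$

On the other hand,

$$a_j^2=\sum_{i\le j}\Big(\frac{2a_{i-1}P_i}{\sqrt\kappa}+\frac{P_i^2}\kappa\Big)\le\frac{2E}{\sqrt\kappa}.$$

Hence $P_j\ge a_j/2-\mu/(2a_j)\ge\frac14-\mu>\frac18$.

Suppose now that $P_j,\dots,P_{j+m-1}\ge\frac18$, where $j+m\le n+1$. For $0\le l<m$ we have $a_{j+l}\ge\frac12+l/(8\sqrt\kappa)$. Thus $\varphi(a_{j+l})\ge0$, and $\varphi(a_{j+l})\ge1$ once $l\ge12\sqrt\kappa$. With $v=m/\sqrt\kappa$, equation (6) and Cauchy–Schwarz give

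$$P_{j+m}\ge\tfrac14-\mu+(v-13)_+-\sqrt{v\mu}\ge\tfrac14-\mu-\sqrt{26\mu}>\tfrac18.$$

By induction $P_{n+1}>0$, which contradicts (6). ∎

## B Proof of Lemmas in Main Paper

### B.1 Proof of Lemma 1

A continuous variational inequality has a solution if its domain is compact or its operator is strongly monotone. Assumption 1 ensures one of these.

Let $y,y'$ solve the problems for $z,z'$, with loads $w,w'$. Adding the two variational inequalities and using Assumption 1 gives

$$\|w-w'\|^2\le-\langle z-z',w-w'\rangle.$$

This proves uniqueness of the load and the Lipschitz bound.

Finally, $y\in S(x)$ holds exactly when $y\in\mathrm{SOL}(Y,G_z)$ for $z=x-\beta By$. The stated map is therefore a bijection with inverse $(x,w)\mapsto x-\beta w$. Both maps are Lipschitz. ∎

### B.2 Proof of Lemma 2

Fix $y^*\in\mathrm{SOL}(Y,G_z)$. During the probe, the followers' cost vector is $G_z(y_k)$, and

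$$\langle G_z(y_k),y_k-y^*\rangle\ge\langle G_z(y_k)-G_z(y^*),y_k-y^*\rangle\ge\|w_k-W(z)\|^2.$$

Summing over $k$ and applying Jensen's inequality proves (a).

For (b), the point $y^*$ is fixed by the projected gradient step. Since projection is nonexpansive,

$$\|y_{k+1}-y^*\|^2\le\|y_k-y^*\|^2-2\gamma\|w_k-W(z)\|^2+\gamma^2\|G_0(y_k)-G_0(y^*)\|^2.$$

Sum over $k$ and apply Jensen's inequality again.

For (c), $G_z$ is the gradient of

$$\Phi_z(y)=\Phi(y)+\tfrac\beta2\|By\|^2+\langle z,By\rangle.$$

Assumption 1 says that $\Phi_z-\frac12\|B\cdot\|^2$ is convex on $Y$. Consequently

$$\Phi_z(y)-\min_Y\Phi_z\ge\tfrac12\|By-W(z)\|^2.\tag{7}$$

Combine (7) with the standard projected gradient bound $\Phi_z(y_{K+1})-\min_Y\Phi_z\le D_Y^2/(2\gamma K)$. ∎

### B.3 Proof of Lemma 3

*Energy.* The choice of $M$ gives $H\ge2H_0$. Put $\mathcal E=\Psi(z)+\frac H2\|m\|^2$. Condition on the history before one step, at which time $\|m\|\le D$. Integration by parts against the exponential density gives

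$$\mathbb E\,\Psi(p)-\Psi(z)=\mathbb E\langle\nabla\Psi(p),m\rangle.$$

By smoothness and the inequality $\langle\xi,g\rangle\le\|\xi\|^2+\|g\|^2/4$,

$$\Psi(p-g/H)\le\Psi(p)-\frac{\|g\|^2}{2H}+\frac{\|\xi\|^2}H.$$

Also,

$$\tfrac H2\|m-g/H\|^2=\tfrac H2\|m\|^2-\langle g,m\rangle+\frac{\|g\|^2}{2H}.$$

Adding these three relations shows that one step raises $\mathcal E$ in expectation by at most

$$-\mathbb E\langle\xi,m\rangle+\frac{\sigma^2}H\le\frac{\epsilon D}{400}+\frac{\sigma^2}H.$$

The steps of one epoch therefore raise it by at most $\epsilon\delta/6400$ in expectation.

Resetting $m$ never raises $\mathcal E$. After an interrupted epoch, it lowers $\mathcal E$ by at least $HD^2/2=\epsilon\delta/256$. Since $\mathcal E\ge\inf\Psi$, the selected epoch is interrupted with probability at most

$$\frac{256}{\epsilon\delta}\Big(\frac{3\Delta}T+\frac{\epsilon\delta}{6400}\Big)\le0.08.$$

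*An uninterrupted epoch.* Index the steps of the selected epoch $j$ by $i$. Let $m_i$ be the momentum before step $i$. If the epoch is uninterrupted, then

$$p_i-z^{(j)}=m_i+\sum_{l\le i}\omega_lm_l,\qquad\Big\|\frac1M\sum_{i\le M}g_i\Big\|\le\frac{HD}M=\frac\epsilon4.$$

By Markov's inequality, $\sum_i\omega_i\le15M$ except with probability $1/15$. In that case every $p_i$ is within $16MD=\delta/2$ of $z^{(j)}$.

The martingale part of $\sum_i\xi_i$, stopped at the end of the epoch, has second moment at most $M\sigma^2$. Its norm exceeds $M\epsilon/8$ with probability at most $64\sigma^2/(M\epsilon^2)\le0.04$.

The three exceptional probabilities sum to less than $1/5$. Outside these events,

$$\Big\|\frac1M\sum_{i\le M}\nabla\Psi(p_i)\Big\|\le\frac\epsilon4+\frac\epsilon8+\frac\epsilon{400}<\frac\epsilon2.$$

Each set $\partial_{\delta/2}F(p_i)$ lies in the convex set $\partial_\delta F(z^{(j)})$. The claim now follows from (S2). ∎

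### B.4 Proof of Lemma 4

We follow [FKM05, Sha17]. Let $\Psi(p)$ be the average of $F$ over the ball of radius $\delta/2$ about $p$. Then $\Psi$ is Lipschitz, $|\Psi-F|\le L\delta\le\Delta$, and $\nabla\Psi(p)\in\partial_{\delta/2}F(p)$.

Let $g^*$ be estimator (1) computed with exact probes. The divergence theorem gives $\mathbb Eg^*=\nabla\Psi(p)$. This formula also shows that $\Psi$ is $(4dL/\delta)$-smooth. Thus (S1) and (S2) hold.

The function $u\mapsto F(p+\delta u/2)-F(p-\delta u/2)$ is odd and $2L\delta$-Lipschitz. For $d\ge2$, the Poincaré inequality on the sphere bounds its second moment by $4L^2\delta^2/(d-1)$. Hence $\mathbb E\|g^*\|^2\le8dL^2$, a bound that is immediate for $d=1$.

Finally, the probe accuracy gives $\|g-g^*\|\le\epsilon/400$. This proves (S3) with $\sigma^2=17dL^2$. ∎

### B.5 Proof of Lemma 5

*The surrogate.* With $\Phi_z$ as in B.2, define

$$V_\tau(z)=\min_{y\in Y}\big[\Phi_z(y)+\tau h(z,By)\big]\quad(\tau\in\{0,t\}),\qquad\Psi=\frac{V_t-V_0}t.$$

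The minima are attained, by compactness or coercivity. First-order optimality shows that the load of any minimizer satisfies

$$w=W\big(z+\tau\nabla_wh(z,w)\big).\tag{8}$$

Since $t\ell\le\frac12$, the right side is a contraction in $w$. Thus (8) has a unique solution $W_\tau(z)$. The same equation shows that $W_t$ is $3$-Lipschitz and that $\|W_t-W\|\le tL=r$.

The part of the minimized function that depends on $z$ involves $y$ only through its load. The optimal load is unique and continuous in $z$, so the envelope theorem gives $\nabla V_\tau=W_\tau+\tau\nabla_zh(z,W_\tau)$. In particular, $W=\nabla V_0$. Writing $(a,v)=\nabla h(z,W_t(z))$, we obtain

$$\nabla\Psi(z)=a+\frac{W_t(z)-W(z)}t=a+\frac{W(z+tv)-W(z)}t.\tag{9}$$

*(S1).* By (9), $\|\nabla\Psi\|\le2L$, and $\nabla\Psi$ has Lipschitz constant at most $4\ell+4/t\le6/t$.

Evaluating the objective of $V_t$ at a minimizer for $V_0$ gives $\Psi\le F$. Inequality (7), which does not need compactness, gives

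$$\Psi\ge F+\min_{b\ge0}\Big(\frac{b^2}{2t}-Lb\Big)=F-\frac{rL}2.$$

Hence $\Psi(0)-\inf\Psi\le\Delta+rL/2\le3\Delta$.

*(S2).* The map $W$ is a $1$-Lipschitz gradient field. At almost every $q$, its Jacobian $\nabla W(q)$ therefore exists, is symmetric, and has norm at most $1$. At such a point, symmetry gives

$$\nabla F(q)=\nabla_zh(q,W(q))+\nabla W(q)\,\nabla_wh(q,W(q)).$$

If also $\|q-z\|\le2r$, then $(q,W(q))$ is within $4r$ of $(z,W_t(z))$. It follows that

$$\|\nabla F(q)-a-\nabla W(q)v\|\le8\ell r.\tag{10}$$

By Fubini's theorem, for almost every $z'$ within $r$ of $z$, inequality (10) holds at $q=z'+\tau v$ for almost every $\tau\in[0,t]$. Averaging over $\tau$ gives

$$\mathrm{dist}\Big(a+\frac{W(z'+tv)-W(z')}t,\ \partial_{2r}F(z)\Big)\le8\ell r.$$

Let $z'\to z$ and use (9). Since $2r\le\delta/2$ and $8\ell r\le\epsilon/2$, this proves (S2).

*(S3).* Let $\alpha=\epsilon t/2000\le r/2000$. The first probe satisfies $\|w-W_t(p)\|\le r+\alpha$. By (8), the second satisfies $\|w'-W_t(p)\|\le\alpha+t\ell(r+\alpha)$. Comparing (2) with (9) gives

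$$\|g-\nabla\Psi(p)\|\le2\ell(r+\alpha)+\frac{2\alpha}t\le\frac\epsilon{400}.\qquad∎$$

### B.6 Proof of Lemma 6

*Construction.* Let $\pi(a)=\mathrm{sign}(a)(|a|-\eta)_+$. Define $\Upsilon\ge0$ by $\Upsilon(1)=0$ and

$$\Upsilon'(a)=\begin{cases}-|\pi(a)|,&a\le\frac12,\\ \pi(a-1),&a\ge\frac12.\end{cases}$$

With $\zeta_0=1$, put

$$A(u)=\frac1k\sum_{i=1}^n\pi(\zeta_{i-1}-\zeta_i)^2,\qquad N(u)=\frac1k\sum_{i=1}^n\Upsilon(\zeta_i),\qquad Q=\sqrt{1+s^2+A(u)}.$$

The function $A$ is $8$-smooth, $\sqrt A$ is $2$-Lipschitz, and $N$ is $1$-smooth. Both $A$ and $N$ vanish, together with their gradients, at $u^*=k^{-1/2}\sum_iU_i$. Note that $\|u^*\|\le k^2$. Moreover, $\|\nabla Q\|\le2$ and $\|\nabla^2Q\|\le C/Q$ almost everywhere.

Let $R=4k^2$. On the ball $\|z\|\le4R$, the function $s(k^2Q+N)$ has value $O(k^2R^2)$, gradient $O(k^2R)$ and Hessian $O(k^2)$. Fix a smooth cutoff $\chi$ equal to $1$ on $[0,3]$ and to $0$ on $[4,\infty)$. Then

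$$\psi_1(z)=\chi(\|z\|/R)\,s\,(k^2Q+N)$$

is $C_1k^2$-smooth for an absolute constant $C_1$.

Next let $\Gamma(\varrho)=(\varrho-R)_+^2/\varrho$ and $\psi_2(z)=s\,\Gamma(\|z\|)$. We have $\Gamma'=(1-R^2/\varrho^2)_+$ and $0\le\Gamma''\le2/\varrho$, so $\psi_2$ is $4$-smooth. With $\varrho=\|z\|$,

$$\partial_s\psi_2=\Gamma(\varrho)+s^2\Gamma'(\varrho)/\varrho\ge0.$$

We use two properties of this function.

- Its derivative along rays from the origin is at least $\Gamma'(\varrho)$, and hence at least $3/4$ for $\varrho\ge2R$.
- Its derivative in $\varrho$ at fixed $s$ is $\Gamma'(1-s^2/\varrho^2)+s^2\Gamma''/\varrho\ge0$. Its $u$-gradient is therefore a nonnegative multiple of $u$, and vanishes for $\varrho<R$.

Set $C_2=2(C_1+1)$, $C_3=C_1+4C_2+1$, and

$$\psi=\psi_1+C_2k^2\psi_2+\tfrac12C_3k^2s|s|.$$

This function is $C_0k^2$-smooth with $C_0=2C_3$. These constants do not depend on $\eta$, so we may set $c_0=\min\{10^{-4},1/(2C_0)\}$. Almost everywhere,

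$$\mathrm{sign}(s)\,\partial_sF_0\ge k^2,\qquad\text{and}\qquad\Big\langle\nabla F_0(z),\frac z{\|z\|}\Big\rangle\ge k^2\ \text{ if }\|z\|\ge2R.\tag{11}$$

*Proof of (i).* For $\|z\|\le3R$ we have $F_0\ge k^2(Q+s^2/Q)\ge k^2$. By (11), the bound $F_0\ge k^2$ holds everywhere. Since $A(0)\le1/k$ and $\Upsilon(0)\le1/4$,

$$F_0(0)-\inf F_0\le\frac k2+\frac n{4k}\le\frac nk.$$

*Proof of (iii).* Obtain $\psi^{(j)}$ by deleting the terms with $i>j$ from $A$, and by replacing $\Upsilon(\zeta_i)$ with $\Upsilon(0)$ for $i>j$. If $|\zeta_i|<\eta/2$ for all $i\ge j$, these changes have no effect near $z$. If $\|z\|\ge4R$, the cutoff and its gradient vanish.

*Proof of (ii).* Let $z=(s,u)$ be $(c_0,c_0)$-stationary. By Clarke's gradient formula, there is a finitely supported random point $q=(s_q,u_q)$, avoiding any prescribed null set, such that

$$\|q-z\|\le2c_0,\qquad\|\mathbb E\nabla F_0(q)\|\le2c_0.\tag{12}$$

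**Step 1: localization.** If $|s|>2c_0$, all values of $s_q$ have the same sign. The first part of (11) then contradicts (12).

If $\|z\|>2R+1$, the second part of (11) gives $\langle\nabla F_0(q),z/\|z\|\rangle\ge k^2-C_0k^2c_0\ge k^2/2$. This also contradicts (12).

Hence $\|z\|\le2R+1$, $|s_q|\le1$ and $\|q\|<3R$. In this region,

$$\nabla_uF_0(q)=\tfrac12k^2\theta(q)\nabla A(u_q)+\nabla N(u_q)+\lambda(q)u_q,\qquad\theta=\frac{1+A}{Q^3}\in(0,1].$$

Here $\lambda(q)\ge0$, and $\lambda(q)=0$ unless $\|u_q\|\ge R-1\ge3k^2$.

**Step 2: reduction to one point.** Let $A_0,N_0$ be the functions $A,N$ with $\eta$ replaced by $0$. Since $\sqrt{n/k}\le k^2$,

$$\|\nabla A-\nabla A_0\|\le4\eta k^2,\qquad\|\nabla N-\nabla N_0\|\le\eta k^2.$$

Define

$$\bar\theta=\mathbb E\theta,\qquad\bar u=\mathbb E[\theta u_q]/\bar\theta,\qquad e=\tfrac12k^2\bar\theta\,\nabla A_0(\bar u)+\nabla N_0(\bar u).$$

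The map $\nabla A_0$ is affine, $\nabla N_0$ is $1$-Lipschitz, and $\|\bar u-u_q\|\le4c_0$. Therefore (12) implies

$$\|e+\mathbb E[\lambda u_q]\|\le9c_0.\tag{13}$$

**Step 3: a lower bound on $\bar\theta$.** Let $v=\bar u-u^*$, so that $\|v\|\le13k^2$. We pair (13) with $v$ and use three facts.

- $A_0$ is a quadratic form in $u-u^*$, so $\langle\nabla A_0(\bar u),v\rangle=2A_0(\bar u)$.
- $\Upsilon'(a)(a-1)\ge0$ also holds for $\eta=0$, so $\langle\nabla N_0(\bar u),v\rangle\ge0$.
- If $\lambda(q)>0$, then $\|v-u_q\|\le\|u_q\|/2$, so $\langle u_q,v\rangle\ge\|u_q\|\|v\|/3$.

These give

$$k^2\bar\theta A_0(\bar u)+\tfrac13\|v\|\,\mathbb E\big[\lambda\|u_q\|\big]\le9c_0\|v\|.$$

If $v=0$, the third fact forces $\lambda\equiv0$. In every case we conclude that $\mathbb E[\lambda\|u_q\|]\le27c_0$. Hence

$$\|e\|\le36c_0,\qquad\bar\theta A_0(\bar u)\le117c_0.$$

Since $A\le A_0$ and $\sqrt{A_0}$ is $2$-Lipschitz, we have $A(u_q)\le2A_0(\bar u)+1$. Together with $|s_q|\le1$, this gives $\bar\theta\ge\frac14(1+A_0(\bar u))^{-1/2}$. Combining this with the last display gives $A_0(\bar u)\le1$, and therefore $\bar\theta\ge1/6$.

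**Step 4: the chain is complete.** Apply Lemma 7 with $\kappa=k^2\bar\theta\ge k^2/6\ge1$ and $a_i=1-\zeta_i(\bar u)$. Direct differentiation gives $e=k^{-1/2}\sum_i\rho_iU_i$. Thus

$$\|\rho\|^2\le1296\,c_0^2\,k\le\sqrt\kappa/2500.$$

Lemma 7 shows that $\zeta_i(\bar u)\ge\frac12$ for every $i$.

If $\zeta_i(u)<\frac14$ held for all $k$ indices $i>n-k$, we would have $\|\bar u-u\|\ge\frac14$. This contradicts $\|\bar u-u\|\le2c_0$ and proves (ii). ∎
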